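# Orthogonal Spectral Clustering for Popularity Adjusted Block Models with a Growing Number of Communities

Claude

*Autonomous unpublished manuscript*

**Contents:** 1 Introduction · 2 Literature Review · 3 Main Results · 4 Summary

## 1 Introduction

### 1.1 Research Goal

A standard way to find communities in a network is to embed the vertices using eigenvectors of the adjacency matrix and then cluster the embedded points. For the Popularity Adjusted Block Model (PABM) with $K$ communities, Koo [10] and Koo, Tang, and Trosset [11] showed that the population embedding has dimension $K^2$ and places the communities on orthogonal subspaces. Their Orthogonal Spectral Clustering (OSC) exploits this through an affinity matrix $\hat B=n\hat V\hat V^\top$. For fixed $K$, labels $z_i$, and sparsity factor $\rho$ with $n\rho\gg(\log n)^{4c}$, Theorem 4 of [10] states that

$$M_n:=\max_{z_i\ne z_j}|\hat B_{ij}|=O_P\Big(\frac{(\log n)^c}{\sqrt{n\rho}}\Big).\tag{1}$$

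Our goal is to extend (1) to growing $K$. The largest possible order is $\sqrt n$, because OSC uses $K^2$ eigenvectors.

First, for arbitrary well-conditioned popularity parameters, we prove a version of (1) that is uniform in $K$ and requires only $n\rho\ge CK(K+\log n)$ (Theorem 1). This allows $K$ of order $\sqrt n$.

We then take communities of equal size, independent popularity parameters with common mean $m$ and variance $v$, and $\log^3n\le K\le n^{1/2-\epsilon}$. In this model we prove the following.

- OSC recovers every label once $n\rho\ge(1+\epsilon)m^2K^2/v^2$, although its embedding is inconsistent when $n\rho=O(K^2)$ (Theorem 2).
- Keeping only $2K-1$ eigenvectors lowers the requirement to $n\rho\ge(1+\epsilon)K/v$ (Theorem 3).
- Both constants are the exact thresholds for the respective embeddings to be correlated with the signal (Theorem 4).

### 1.2 Notation

Let $A$ be a symmetric adjacency matrix with zero diagonal and independent entries $A_{ij}\sim\text{Bernoulli}(P_{ij})$ for $i<j$. Write $E=A-P$, $d=n\rho$, and $\ell=\log n$. We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{2,\infty}$ for the largest row norm.

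An event holds *with overwhelming probability* (w.o.p.) if, for any prescribed $D$, it fails with probability at most $n^{-D}$ for large $n$. Positive constants $c,C,C_0$, including those in hypotheses, may depend on $D$ and on parameters declared fixed, but not on $n,K,\rho$. For random $\xi$, both $\xi\lesssim a$ and $\xi=O(a)$ mean that $\|\xi\|\le Ca$ w.o.p. Polynomially many such bounds therefore hold simultaneously.

## 2 Literature Review

### 2.1 The Popularity Adjusted Block Model and Community Detection

**Definition 1** (PABM [17])**.** *Each vertex $i$ has a label $z_i\in[K]$ and a popularity vector $\lambda_i\in[0,1]^K$. For some $\rho\in(0,1]$, $P_{ij}=\rho\lambda_{iz_j}\lambda_{jz_i}$ for all $i,j$.*

Let $\Lambda^{(k)}$ have as rows the popularity vectors of community $k$. Let $L$ have rows $e_{z_i}\otimes\lambda_i$, and let $S$ be the permutation matrix with $S(a\otimes b)=b\otimes a$. As shown in [10, 11],

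$$P=\rho LSL^\top,\qquad L^\top L=\text{blockdiag}\big(\Lambda^{(k)\top}\Lambda^{(k)}\big).\tag{2}$$

Suppose each $\Lambda^{(k)}$ has rank $K$. Then $P$ has $K(K+1)/2$ positive and $K(K-1)/2$ negative eigenvalues. The projection onto its column space is $\Pi=L(L^\top L)^{-1}L^\top$, so $B=n\Pi$ vanishes between communities.

> **Algorithm 1:** OSC with edge thresholding [10].
>
> **Data:** $A$ and $K$. **Result:** A partition of the vertices.
>
> 1. Collect in $\hat V$ orthonormal eigenvectors for the $K(K+1)/2$ largest and $K(K-1)/2$ smallest eigenvalues of $A$.
> 2. Set $\hat\Pi=\hat V\hat V^\top$ and $\hat B=n\hat\Pi$.
> 3. Join $i\neq j$ when $|\hat B_{ij}|$ exceeds a level chosen to leave $K$ connected components. Return the components.

The partitions at different levels are nested. Hence step 3 is correct whenever some level produces the true communities.

Noroozi et al. [14] allow $K$ to grow and bound the clustering error of an estimator that optimizes over all partitions. Yuan et al. [21] obtain exact recovery by refining a consistent spectral estimate, and observe that $B$ can also vanish within a community. Bhadra et al. [5] fit subspaces to the embedding. Dreveton et al. [7] study the optimal error exponent for fixed $K$. To our knowledge, none of these gives polynomial time exact recovery with polynomially many communities at degree $O(K^2)$, or treats an inconsistent embedding.

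### 2.2 Perturbation of Spectral Embeddings

The bound (1) rests on the rowwise theory of Rubin-Delanchy et al. [16]. For fixed $K$, the leave-one-out analyses of Abbe et al. [1] and Lei [13] already reach logarithmic degree, and [13] gives the rate $\sqrt{\ell/d}$. For growing $K$, the smallest nonzero singular value of $P$ is typically of order $d/K$ and its condition number is of order $K$. Applied directly, the gap condition of [13] then requires $d$ of order at least $K^4$. Vu [20] treats many communities in the stochastic block model.

In spiked random matrices, an eigenvector with squared signal-to-noise ratio $\beta$ has limiting squared overlap $(1-1/\beta)_+$ with the signal. This transition goes back to Baik et al. [2] and Benaych-Georges and Nadakuditi [4], with extensions to growing rank in [3, 8]. Theorem 4 is a statement of this known type. Theorems 2 and 3 control every off-diagonal entry of the spectral projection, for polynomially large rank and any $\beta\ge1+\epsilon$. Our proofs combine the leave-one-out idea with the resolvent approach to outliers in [4, 9].

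### 2.3 Concentration Inequalities

Besides the scalar Bernstein and Hoeffding inequalities, we use five published results.

**(F1)** [12, §4] Let $W$ be an $n\times n$ symmetric matrix with independent centered entries bounded by 1, whose row sums of variances are at most $b^2$. For $q\in(0,1]$ and $t\ge0$,
$$\mathbb P\big(\|W\|>2(1+q)b+t\big)\le ne^{-c_qt^2}.$$
This applies to $E$ after removing its diagonal, which has norm at most 1.

**(F2)** By Talagrand's inequality for empirical processes [6], for a fixed real or complex matrix $M$ with rows $m_a$,
$$\Big\|\sum_{a\ne i}E_{ia}m_a\Big\|\lesssim\sqrt\rho\,\|M\|_F+\sqrt{\rho\ell}\,\|M\|+\ell\|M\|_{2,\infty}.$$

**(F3)** [18, Theorem 5.39] Suppose an $n_1\times n_2$ matrix has independent rows with identity second moment matrix and bounded subgaussian norm. With probability at least $1-2e^{-ct^2}$, its singular values are within $C\sqrt{n_2}+t$ of $\sqrt{n_1}$.

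**(F4)** [19, Theorem 6.1.1] Let $\eta$ have independent centered coordinates, let $\eta'$ be an independent copy, and let $M$ be real with zero diagonal. For $p\ge1$, $\mathbb E|\eta^\top M\eta|^p\le4^p\,\mathbb E|\eta^\top M\eta'|^p$.

**(F5)** [15, Theorem 4.2] Let $H$ be a bounded $k\times k$ Hermitian function of independent variables $Z=(Z_e)$, and let $H_e$ be its value after resampling $Z_e$. Put $\mathcal V=\frac12\sum_e\mathbb E[(H-H_e)^2\mid Z]$. For integers $p\ge1$,
$$\mathbb E\|H-\mathbb EH\|^{2p}\le k(4p)^p\,\mathbb E\|\mathcal V\|^p.$$

## 3 Main Results

### 3.1 Connecting the Affinity Matrix to the Resolvent

In this subsection the popularities are fixed. Write
$$P=X\Theta X^\top+\tilde P,\qquad N=E+\tilde P,$$
where $X\in\mathbb R^{n\times r}$ has rows $x_i$ and $\Theta$ is symmetric and invertible. Thus $A=N+X\Theta X^\top$. Set
$$\chi=\sqrt{r/n},\qquad\omega=\sqrt d+\sqrt{d\ell/r}+\ell.$$
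We assume that, for some $\gamma$ with $\ell/\gamma$ sufficiently small,

$$\|X\|\le2,\quad\|X\|_{2,\infty}\le C\chi,\quad\|\tilde P\|_{2,\infty}\le C\gamma\chi,\quad\omega\le C\gamma,\quad\|N\|\le(1-c)\gamma\ \text{ w.o.p.}\tag{3}$$

Let $\mathcal C$ be the positively oriented boundary of $\{\zeta:|\operatorname{Re}\zeta|>\gamma\}$. For $\zeta\in\mathcal C$ define
$$G=(\zeta-A)^{-1},\quad R=(\zeta-N)^{-1},\quad Y=RX,\quad F=X^\top RX,\quad T=(\Theta^{-1}-F)^{-1},$$
and let $y_i$ be the rows of $Y$. The Woodbury identity gives $G-R=YTY^\top$. The matrix $R$ has no poles in $|\operatorname{Re}\zeta|\ge\gamma$, and $G-R$ decays quadratically in $|\zeta|$. So, if the selected eigenvalues of $A$ lie outside $[-\gamma,\gamma]$ and the rest lie in its interior,

$$\hat\Pi=\frac1{2\pi\mathrm i}\int_{\mathcal C}YTY^\top d\zeta.\tag{4}$$

It suffices to prove estimates for each fixed $\zeta$ with $|\zeta|\le n^{10}$. The remaining part of (4), and of the main terms below, contributes $O(n^{-9})$. Whenever we use (4) we will have $T\lesssim|\zeta|$, so $G$ is bounded at $\pm\gamma$ and hence on $\mathcal C$. All the matrices are then Lipschitz in $\zeta$ with polynomial constants, and a polynomially fine grid makes the estimates uniform.

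For a set $J$ of one or two vertices, a superscript $(J)$ denotes the same construction after deleting $J$ from $N$ and $X$. For $i\in J$ let
$$\eta_i=(N_{ai})_{a\notin J},\qquad w_i=x_i+Y^{(J)\top}\eta_i.$$
Let $\eta$ have columns $\eta_i$ and let $W$ have rows $w_i$. Block inversion gives

$$\begin{aligned}R_{JJ}^{-1}&=\zeta-N_{JJ}-\eta^\top R^{(J)}\eta,& Y_J&=R_{JJ}W,\\ Y_{J^c}&=Y^{(J)}+R^{(J)}\eta\,Y_J,& F&=F^{(J)}+W^\top R_{JJ}W.\end{aligned}\tag{5}$$

By (3), the operator norms of $R,R^{(J)},Y,Y^{(J)}$ are $O(1/|\zeta|)$. Also $R^{(J)}\eta=O(1)$ and $R_{JJ}^{-1}=O(|\zeta|)$.

**Lemma 1.** *Under (3), $\|Y\|_{2,\infty}+\|Y^{(J)}\|_{2,\infty}\lesssim\chi/|\zeta|$ and $w_i\lesssim\chi$.*

*Proof.* For a matrix $M$ with $r$ columns, the right side of (F2) is at most
$$\omega\chi\|M\|+\ell\|M\|_{2,\infty}.\tag{6}$$
Take $J=\{i\}$ and $M=Y^{(i)}$, which is independent of the edges at $i$. The contribution of $\tilde P$ to $w_i$ is at most $\|\tilde P\|_{2,\infty}\|Y^{(i)}\|\lesssim\chi$. Hence
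$$|\zeta|\,\|y_i\|\lesssim\|w_i\|\lesssim\chi+\ell\|Y^{(i)}\|_{2,\infty}.$$
By (5), $\|Y^{(J)}\|_{2,\infty}\lesssim\|Y\|_{2,\infty}$. Maximize over $i$ and absorb the last term, using that $\ell/|\zeta|$ is small. Finally, $W=R_{JJ}^{-1}Y_J$. □

This proof does not use the relation between $X$ and $P$.

### 3.2 Arbitrary Popularity Parameters

The diagonal entries of $B$ average $K^2$, which sets the scale in the following theorem.

**Theorem 1.** *Fix $\kappa>0$, and suppose $\Lambda^{(k)\top}\Lambda^{(k)}\succeq(\kappa n/K)I$ for every $k$. If $d\ge C_0K(K+\ell)$ for a sufficiently large $C_0$, then with $\varepsilon=\sqrt{K(K+\ell)/d}$,*

$$\max_{i,j}|\hat B_{ij}-B_{ij}|\lesssim K^2\Big(\sqrt{\ell/d}+\varepsilon^2\Big),\qquad\max_i\|(\hat B-B)e_i\|\lesssim\varepsilon K\sqrt n.\tag{7}$$

*In particular, the first bound holds for $M_n$.*

For fixed $K$ this gives (1) with $c=1/2$, for all $d\ge C\log n$.

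*Proof.* By (2), the nonzero eigenvalues of $P$ have modulus at least $2\gamma:=\kappa d/K$, and $\Pi_{ii}\le K^2/(\kappa n)$. Let $P=X\Theta X^\top$ be the spectral decomposition, so that $r=K^2$ and $\tilde P=0$. By (F1),
$$\|E\|\lesssim\sqrt d\le\omega\le C\varepsilon\gamma.$$
For large $C_0$, (3) therefore holds, and Weyl's inequality justifies (4). Put $\varphi=\omega/|\zeta|$.

We first expand the rows of $Y$. The identity $R=\zeta^{-1}I+\zeta^{-2}E+\zeta^{-2}ERE$ gives $\zeta R_{ii}=1+E_{ii}/\zeta+O(\varphi^2)$. Lemma 1 and (6) give $Y^{(i)\top}\eta_i\lesssim\varphi\chi$. Hence $\zeta y_i=x_i+O(\varphi\chi)$.

Now let $M=\zeta Y^{(i)}-X^{(i)}=E^{(i)}Y^{(i)}$. Then $\|M\|\lesssim\varphi$. Since $R^{(i)}\eta_i\lesssim\varphi$, the preceding row estimate and (5) give $\|M\|_{2,\infty}\lesssim\varphi\chi$. Applying (6) to $M$ and to $X$ yields

$$\zeta y_i=x_i+\zeta^{-1}X^\top Ee_i+O(\varphi^2\chi),\qquad\zeta^{-1}X^\top Ee_i\lesssim\varphi\chi.\tag{8}$$

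Next let $T_0=(\Theta^{-1}-\zeta^{-1}I)^{-1}$. Its eigenvalues are $t\zeta/(\zeta-t)$ with $|t|\ge2\gamma$, so $\|T_0\|\le2|\zeta|$. We have $F=\zeta^{-1}I+\zeta^{-2}X^\top EX+O(\varphi^2/|\zeta|)$, and a Neumann series gives
$$T=T_0+\zeta^{-2}T_0X^\top EXT_0+O(\varphi^2|\zeta|).$$

Set $b_i=XT_0x_i/\zeta$, so that $\|b_i\|\le C\chi$ and $\|b_i\|_\infty\le C\chi^2$. Multiplying the expansions,
$$y_i^\top Ty_j=\frac{x_i^\top T_0x_j}{\zeta^2}+\frac{e_i^\top Eb_j+b_i^\top Ee_j+b_i^\top Eb_j}{\zeta^2}+O\Big(\frac{\varphi^2\chi^2}{|\zeta|}\Big).$$

The first term is the $(i,j)$ entry of $(\zeta-P)^{-1}-\zeta^{-1}I$, so it contributes $\Pi_{ij}$ to (4). The vectors $b_i$ are deterministic and $\chi\le1$. By Bernstein's inequality, the second numerator is $O(\sqrt{\rho\ell}\,\chi+\ell\chi^2)$; the diagonal of $E$ adds only $O(\chi^2)$. Integration gives
$$|\hat\Pi_{ij}-\Pi_{ij}|\lesssim\chi^2\Big(\frac{\sqrt{d\ell}/K+\ell}{\gamma}+\frac{\omega^2}{\gamma^2}\Big),$$
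which is the first bound in (7).

For the second bound, use $\zeta y_i=x_i+O(\varphi\chi)$, $T=T_0+O(\varphi|\zeta|)$, and $\zeta Y=X+O(\varphi)$ to get
$$y_i^\top TY^\top=\zeta^{-2}x_i^\top T_0X^\top+O(\varphi\chi/|\zeta|).$$
The error integrates to $O(\varepsilon\chi)$. □

To recover labels from $B$, some connectivity within communities is necessary [21]. Let $c_{ij}$ and $\hat c_{ij}$ be the cosines between rows $i$ and $j$ of the entrywise absolute values $|B|$ and $|\hat B|$.

**Corollary 1.** *In Theorem 1, fix $\tau>0$. Suppose that $B_{ii}\ge\tau K^2$ for all $i$ and that the pairs with $c_{ij}\ge\tau$ connect each community. If $C_0$ is large enough, then w.o.p. the components of the graph $\{\hat c_{ij}>\tau/2\}$ are the communities.*

*Proof.* Row $i$ of $B$ has norm $\sqrt{nB_{ii}}\ge K\sqrt{\tau n}$. By (7), $\max|\hat c_{ij}-c_{ij}|\le C\varepsilon/\sqrt\tau<\tau/2$. Rows of $B$ from different communities have disjoint supports, so $c_{ij}=0$ for these pairs. □

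### 3.3 Random Popularity Parameters

For random popularities we can replace the large constant $C_0$ by the exact spectral threshold, with no connectivity assumption.

**Definition 2** (Random popularity model)**.** *Fix $m,v>0$ and $\epsilon\in(0,1/2)$. The communities have equal size $n/K$, where $\log^3n\le K\le n^{1/2-\epsilon}$. The $\lambda_{ik}\in[0,1]$ are independent with mean $m$ and variance $v$. We write $\tilde\lambda_i=\lambda_i-m\mathbf 1$.*

**Theorem 2.** *In the random popularity model, suppose $\beta:=dv^2/(m^2K^2)\ge1+\epsilon$. Fix $\alpha\in(0,\epsilon)$. Uniformly over $i\ne j$,*

$$\hat B_{ij}=\Big(1-\frac1\beta\Big)\frac Kv\,\tilde\lambda_i^\top\tilde\lambda_j\,\mathbb 1\{z_i=z_j\}+O\Big(K\ell\log K+n^{\alpha-1/2}K^{5/2}\Big).\tag{9}$$

*The error is $o(K^{3/2})$, and Algorithm 1 recovers the communities exactly w.o.p. If in addition $\beta$ is bounded, then w.o.p.*

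$$\sum_{z_i\ne z_j}\hat B_{ij}^2\ge\big(1/\beta-o(1)\big)\|\hat B\|_F^2\qquad\text{and}\qquad M_n\ge cK.\tag{10}$$

By (10), $\hat B$ is not a consistent estimate of $B$ when $\beta$ is bounded. Recovery is still exact because the error is spread evenly over all pairs, while the signal occupies a fraction $1/K$ of them. For bounded $\beta$ and $K\le n^{1/3-\epsilon}$, (9) and (10) determine $M_n$ up to a factor of order $\ell\log K$.

> **Algorithm 2:** Truncated OSC.
>
> Run Algorithm 1 using only the $K$ largest and $K-1$ smallest eigenvalues of $A$. Denote the resulting affinity matrix by $\tilde B$.

**Theorem 3.** *In the random popularity model, suppose $\beta:=dv/K\ge1+\epsilon$. Uniformly over $i\ne j$,*

$$\frac{\tilde B_{ij}}K=\Big(1-\frac1\beta\Big)\mathbb 1\{z_i=z_j\}+O\Big(\frac{\ell\log K}{\sqrt K}\Big).\tag{11}$$

*The error is $o(1)$, and Algorithm 2 recovers the communities exactly w.o.p.*

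**Theorem 4.** *In the random popularity model, the following limits hold in probability.*

1. *If $\epsilon\le dv^2/(m^2K^2)\le1$, then $\operatorname{tr}(\hat BB)/(\|\hat B\|_F\|B\|_F)\to0$.*
2. *If $\epsilon\le dv/K\le1$, then the average of $\tilde B_{ij}/K$ over all $(i,j)$ with $z_i=z_j$ tends to $0$.*

**Example.** For uniform popularities, $m=1/2$, $v=1/12$, and the mean degree is asymptotic to $d/4$. Algorithm 1 is exact at mean degree $(9+\epsilon)K^2$, and Algorithm 2 at mean degree $(3+\epsilon)K$. Neither needs to know $m$, $v$, or $\rho$.

#### 3.3.1 Two Decompositions

We prove the three theorems together, with Case 1 for Algorithm 1 and Case 2 for Algorithm 2. In each case $\hat\Pi$ is the projection onto the selected eigenvectors. Put $u=\mathbf 1/\sqrt K\in\mathbb R^K$ and $\sigma=m\sqrt d$.

**Case 1.** Let $\Sigma=vI+m^2\mathbf 1\mathbf 1^\top$ and $g_i=\Sigma^{-1/2}\lambda_i$. Take $r=K^2$ and
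$$x_i=\sqrt{K/n}\;e_{z_i}\otimes g_i,\qquad\Theta=\frac dK\,S(\Sigma^{1/2}\otimes\Sigma^{1/2}),\qquad\tilde P=0,\qquad\theta=\frac{dv}K.$$
Since $S$ commutes with $\Sigma^{1/2}\otimes\Sigma^{1/2}$, the matrix $\Theta$ has the signature of $S$. It has $(K-1)^2$ eigenvalues of modulus $\theta$, and the other $2K-1$ have larger modulus. The $g_i$ have identity second moment matrix and means of norm at most 1. They have bounded subgaussian norm by Hoeffding's inequality, and $\|g_i\|\le C\sqrt K$.

**Case 2.** Take $r=2K$, $\theta=dm\sqrt{v/K}$, and
$$x_i=\begin{bmatrix}\sqrt{K/n}\,e_{z_i}\\ \tilde\lambda_i/\sqrt{nv}\end{bmatrix},\qquad\Theta=\begin{bmatrix}dm^2uu^\top&\theta I\\ \theta I&0\end{bmatrix},\qquad\tilde P_{ij}=\rho\tilde\lambda_{iz_j}\tilde\lambda_{jz_i}.$$
Here $\Theta$ has eigenvalues $\pm\theta$, each with multiplicity $K-1$. On the span of $(u,0)$ and $(0,u)$ it has one eigenvalue above $\theta$ and one in $(-dv/K,0)$. We have $\|\tilde P\|_{2,\infty}\le d/\sqrt n\le C\theta\chi$. Applying (2) and (F3) to the centered popularities gives $\|\tilde P\|\lesssim d/K\le C\theta/\sqrt K$.

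In both cases $P=X\Theta X^\top+\tilde P$ and $\beta=\theta^2/\sigma^2$. All three theorems have $\beta\ge\epsilon$, so
$$d\ge cr,\qquad\theta\ge c\sqrt d,\qquad\omega\le3\sqrt d,\qquad\|\Theta\|\le Cd.$$
Moreover $\|X\|_{2,\infty}\le C\chi$, and

$$X^\top X=I+O(\chi),\qquad\sum_aP_{ia}=\sigma^2\big(1+O(\sqrt{\ell/K})\big).\tag{12}$$

The first estimate is (F3) applied blockwise. In Case 2 the off-diagonal block is $n^{-1/2}$ times a $K\times K$ matrix of independent standardized subgaussian entries. The second estimate is Hoeffding's inequality for $\sum_k\lambda_{ik}$ and for the column sums of each $\Lambda^{(k)}$.

Choose a number $t_0$ of order $\theta$ with $t_0\ge(1+c)\sigma$, and set $\gamma=t_0+\sigma^2/t_0$. Then $\gamma/\sigma$ is bounded away from 2 from above, and $\ell/\gamma\to0$. Condition on popularities satisfying the preceding bounds. By (F1), (3) holds both for $N$ and for $E$ in place of $N$.

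Let $s=s(\zeta)$ be the integral of $(\zeta-x)^{-1}$ against the semicircle law on $[-2\sigma,2\sigma]$. For $|\operatorname{Re}\zeta|\ge\gamma$,

$$1/s+\sigma^2s=\zeta,\qquad|s|\le s(\gamma)=1/t_0,\qquad c\le|\zeta s|\le C.\tag{13}$$

#### 3.3.2 Resolvent Estimates

Fix $\alpha\in(0,\epsilon)$ and set $\delta=\sqrt{\ell/K}+n^{\alpha/2}\chi$, so that $\delta\to0$.

**Lemma 2.** *In both cases, $\max_i|R_{ii}-s|+\|F-sI\|\lesssim\delta/|\zeta|$.*

*Proof.* Since $\|\tilde P\|\lesssim\delta\gamma$, the resolvent identity reduces the claim to $N=E$. Condition on the popularities as above, and let $\sigma_{ia}^2=\operatorname{Var}A_{ia}$. By (12) and $d\rho\le C\theta^2\chi^2$, we have $\sum_a\sigma_{ia}^2=\sigma^2+O(\delta\gamma^2)$.

*Diagonal entries.* Conditionally on $R^{(i)}$,
$$\eta_i^\top R^{(i)}\eta_i=\sum_{a\ne i}\sigma_{ia}^2R^{(i)}_{aa}+O\big(\sqrt{d\ell}/|\zeta|\big).$$
For the diagonal part of the form, this is Bernstein's inequality. For the off-diagonal part $M$, apply (F4) to its real and imaginary parts with $p=\lceil\ell\rceil$. Hoeffding's inequality bounds the decoupled moment by
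$$(C\sqrt p\,\|M\|)^p\,\mathbb E\|\eta_i'\|^p\le(C\sqrt{pd}\,\|M\|)^p,$$
and Markov's inequality gives the claim.

Since $R_{aa}-R^{(i)}_{aa}=R_{ai}^2/R_{ii}$, replacing $R^{(i)}_{aa}$ by $R_{aa}$ changes the sum by $O(1/|\zeta|)$. From (5) and (13),
$$\frac1s-\frac1{R_{ii}}=\sum_a\sigma_{ia}^2(R_{aa}-s)+O(\delta|\zeta|).$$
Let $h=\max_i|R_{ii}/s-1|$, which is $O(1)$. Multiplying by $R_{ii}$ gives
$$h\le(1+h)(\sigma/t_0)^2h+C\delta.$$
Thus $h\le c$ implies $h\le C'\delta$, for a sufficiently small constant $c$. On each line of $\mathcal C$, $h$ is continuous and is $o(1)$ at $|\zeta|=n^{10}$. Therefore $h\lesssim\delta$ throughout.

*The mean of $F$.* By continuity we may assume $|\operatorname{Im}\zeta|\ge n^{-10}$. All quantities are then bounded deterministically by a power of $n$. For large enough $D$, exceptional events are negligible in any fixed moment.

Let $\mathcal W$ have rows $w_i$, each formed with $J=\{i\}$. By independence $\mathbb E\mathcal W=X$. By (5), $Y=\operatorname{diag}(R_{ii})\mathcal W$, so $\|\mathcal W\|\lesssim1$. Hence $\|\mathbb EY-sX\|\le C\delta/|\zeta|$, and (12) gives $\|\mathbb EF-sI\|\le C\delta/|\zeta|$.

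*The fluctuation of $F$.* By the resolvent identity, flipping the edge $J=\{a,b\}$ changes $F$ by $\Delta_{ab}=Y_J^\top M_JY_J$, where $M_J$ is $2\times2$ with $\|M_J\|\le2$ w.o.p. Lemma 1 gives
$$\Delta_{ab}^*\Delta_{ab}\preceq C\chi^2|\zeta|^{-2}\,Y_J^*Y_J.$$
Given $A$, resampling flips this edge with probability at most $\rho+A_{ab}$. All degrees are $O(d)$, so
$$\sum_{a<b}(\rho+A_{ab})\Delta_{ab}^*\Delta_{ab}\preceq Cd\chi^2|\zeta|^{-2}\,Y^*Y\preceq C\chi^2|\zeta|^{-2}I.$$
The same bound holds for $\Delta_{ab}\Delta_{ab}^*$. Applying (F5) to $\begin{bmatrix}0&F\\F^*&0\end{bmatrix}$ gives
$$\mathbb E\|F-\mathbb EF\|^{2p}\le C_p\,n\,(\chi/|\zeta|)^{2p}.$$
Markov's inequality with a large fixed $p$ gives $F-\mathbb EF\lesssim n^{\alpha/2}\chi/|\zeta|$. □

Lemma 2 also lets us count eigenvalues. At $\zeta=\gamma$, both $R$ and $F$ are positive definite. For any symmetric $\Theta'$, the matrices $R^{1/2}X\Theta'X^\top R^{1/2}$ and $F^{1/2}\Theta'F^{1/2}$ have the same nonzero eigenvalues. Sylvester's law of inertia gives

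$$\#\{\text{eigenvalues of }N+X\Theta'X^\top\text{ above }\gamma\}=\#\{\text{positive eigenvalues of }\Theta'-F^{-1}\},\tag{14}$$

where $F^{-1}=t_0I+O(\delta t_0)$. The symmetric statement holds at $-\gamma$.

The next lemma is the main step. Put $\nu=\ell/\sqrt r$, and let $\psi=\sqrt{\ell/K}$ in Case 1 and $\psi=1$ in Case 2.

**Lemma 3.** *Suppose $\beta\ge1+\epsilon$, and let $f(t)=(1-\sigma^2/t^2)\mathbb 1\{|t|\ge\theta\}$. Then $\hat\Pi_{ii}\lesssim\chi^2\log K$, and for $i\ne j$,*
$$\hat\Pi_{ij}=x_i^\top f(\Theta)x_j+O\big((\nu+\psi\delta)\chi^2\log K\big).$$

*Proof.* Take $t_0=(\theta+\sigma)/2$. The eigenvalues of $\Theta$ are at distance at least $ct_0$ from $\pm t_0$. By (14), the selected eigenvalues of $A$ are exactly those outside $[-\gamma,\gamma]$.

*Bounding $T$.* Let $T_*=(\Theta^{-1}-sI)^{-1}$ and $\mu=\min(|\zeta|,d)$. For real $t$ with $|t|\ge\theta$, (13) gives
$$c|t|\le|t+\sigma^2/t-\zeta|=|t-1/s|\,|1-\sigma^2s/t|\le2|t-1/s|.$$
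The corresponding eigenvalue $t/(1-ts)$ of $T_*$ is therefore $O(|\zeta|)$. Its modulus is also at most $2|t|$ whenever $|ts|\le1/2$. This covers the small eigenvalue in Case 2, and all eigenvalues when $|\zeta|\ge Cd$. Thus $\|T_*\|\le C\mu$.

Let $J=\{i,j\}$. By (5) and Lemma 1, $F-F^{(J)}\lesssim\chi^2/|\zeta|$. Lemma 2 and a Neumann series give

$$T,\ T^{(J)}\lesssim\mu,\qquad T^{(J)}-T_*\lesssim\delta\mu.\tag{15}$$

So (4) applies. Since $\int_{\mathcal C}\mu|\zeta|^{-2}|d\zeta|\le C\log K$, the bound on $\hat\Pi_{ii}$ follows from Lemma 1.

*Removing both vertices.* Let $Q=WT^{(J)}W^\top$, so that $Q\lesssim\mu\chi^2$ and $QR_{JJ}\lesssim\chi^2=o(1)$. By (5), $T^{-1}=(T^{(J)})^{-1}-W^\top R_{JJ}W$, and hence
$$Y_JTY_J^\top=\sum_{k\ge1}R_{JJ}(QR_{JJ})^k.$$
The $(i,j)$ entry of the $k$th term is a sum of $4^k$ products. Each product contains a factor $Q_{ij}$ or $R_{ij}$. Summing the geometric series,

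$$y_i^\top Ty_j=R_{ii}R_{jj}Q_{ij}+O\Big(\frac{\chi^2|Q_{ij}|}{|\zeta|^2}+\frac{\mu\chi^2|R_{ij}|}{|\zeta|}\Big).\tag{16}$$

*Using the randomness at $i$ and $j$.* We now stop conditioning on the popularities. Suppose a vector $b$ is determined by $(\lambda_a)_{a\ne i}$ and the edges not incident to $i$. Then

$$|\eta_i^\top b|\lesssim\theta\sqrt{\ell/n}\,\|b\|+\ell\|b\|_\infty.\tag{17}$$

For the part of $\eta_i$ coming from $E$, this is Bernstein's inequality. In Case 2 the remaining part is $\rho\sum_k\tilde\lambda_{ik}\sum_{a\notin J,\,z_a=k}\tilde\lambda_{az_i}b_a$. Hoeffding's inequality in $\tilde\lambda_i$ bounds it by $C\rho\sqrt{\ell n/K}\,\|b\|\le C\theta\sqrt{\ell/n}\,\|b\|$.

Apply (17) with $b=R^{(J)}\eta_j$, which has norm $O(1)$. Since $\theta\ge c\sqrt r$, inverting the $2\times2$ matrix in (5) gives
$$|R_{ij}|\lesssim|\zeta|^{-2}\,|N_{ij}+\eta_i^\top R^{(J)}\eta_j|\lesssim\nu/|\zeta|.$$

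Next write
$$Q_{ij}=x_i^\top T^{(J)}x_j+\eta_i^\top\big(Y^{(J)}T^{(J)}w_j\big)+\eta_j^\top\big(Y^{(J)}T^{(J)}x_i\big).$$
Both vectors in parentheses have Euclidean norm $O(\mu\chi/|\zeta|)$ and maximum norm $O(\mu\chi^2/|\zeta|)$. They satisfy the condition for (17) at $i$ and at $j$, respectively. The last two terms are therefore $O(\nu\mu\chi^2)$.

For any matrix $M$ independent of $(\lambda_i,\lambda_j)$,
$$|x_i^\top Mx_j|\lesssim\psi\chi^2\|M\|.$$
In Case 1 this follows by conditioning on $Mx_j$ and using that $g_i$ is subgaussian. In Case 2 it is the Cauchy–Schwarz inequality. Because $\Theta$ is deterministic, both $T_*$ and $T^{(J)}-T_*$ are such matrices. With (15), we obtain
$$Q_{ij}=x_i^\top T_*x_j+O\big((\nu+\psi\delta)\mu\chi^2\big),\qquad x_i^\top T_*x_j\lesssim\psi\mu\chi^2.$$

Substitute these bounds and Lemma 2 into (16), noting that $\chi^2\le\delta$:
$$y_i^\top Ty_j=s^2x_i^\top T_*x_j+O\big((\nu+\psi\delta)\chi^2\mu/|\zeta|^2\big).$$

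*Integrating.* The error integrates to the stated bound. If $|t|<t_0$, the function $s^2/(t^{-1}-s)$ has no pole in $|\operatorname{Re}\zeta|\ge\gamma$. If $|t|>t_0$, it has one pole, at $\zeta=t+\sigma^2/t$, with residue $-s^2/s'=1-\sigma^2/t^2$ by (13). The main term therefore contributes $x_i^\top f(\Theta)x_j$ to (4). □

#### 3.3.3 Community Detection

*Proof of Theorem 2.* In Case 1, $f(\Theta)=I-\beta^{-1}\Omega\otimes\Omega$, where $\Omega=v\Sigma^{-1}=I-a_Kuu^\top$ for some $a_K\in(0,1)$. We have $\Omega_{kl}=\mathbb 1\{k=l\}+O(1/K)$, $|u^\top g_i|\le1/m$, and $\|g_i\|^2\le CK$. Hence
$$n\,x_i^\top f(\Theta)x_j=(1-1/\beta)\,n\,x_i^\top x_j+O(K),\qquad n\,x_i^\top x_j=Kg_i^\top g_j\,\mathbb 1\{z_i=z_j\}.$$
Since $u^\top\tilde\lambda_i\lesssim\sqrt\ell$,
$$g_i^\top g_j=v^{-1}\tilde\lambda_i^\top(I-uu^\top)\tilde\lambda_j+O(1)=v^{-1}\tilde\lambda_i^\top\tilde\lambda_j+O(\ell).$$
Lemma 3 now gives (9). The error divided by $K^{3/2}$ is $O(\ell\log K/\sqrt K+n^{\alpha-\epsilon})$, which tends to zero.

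Put $H_{ij}=\tilde\lambda_i^\top\tilde\lambda_j/(v\sqrt K)$. By Hoeffding's inequality, $\|\tilde\lambda_i\|^2=vK+O(\sqrt{K\ell})$ and $\tilde\lambda_i^\top\tilde\lambda_j=O(\sqrt{K\ell})$ for all $i\ne j$. Condition on such a pair in one community. For any other vertex $a$, the Lindeberg theorem shows that $(H_{ia},H_{ja})$ is asymptotically standard bivariate normal, uniformly over these choices. Both coordinates therefore exceed 1 with probability at least $1/50$, independently over $a$.

Each community has at least $\sqrt n$ such candidates $a$. By a union bound, w.o.p. every pair in a community has a common neighbor there in the graph $\{H_{ia}>1\}$. By (9), thresholding $|\hat B|$ at $(1-1/\beta)K^{3/2}/2$ keeps all these edges and removes every edge between communities. This proves exact recovery.

For (10), note that $\|\hat\Pi\|_F^2=K^2$, while $\sum_i\hat\Pi_{ii}^2\le K^2\max_i\hat\Pi_{ii}=o(K^2)$. There are at most $n^2/K$ off-diagonal entries within communities, and each equals $(1-1/\beta)x_i^\top x_j+o(K^{3/2}/n)$. By (12), $\|XX^\top\|_F=(1+o(1))K$, so their squares sum to at most $((1-1/\beta)^2+o(1))K^2$. The entries between communities carry the rest, which is at least $(1/\beta-o(1))K^2$. There are at most $n^2$ of them, so $M_n\ge cK$. □

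*Proof of Theorem 3.* In Case 2, $f(\Theta)-(1-1/\beta)I$ has norm at most 1 and is supported on the span of $(u,0)$ and $(0,u)$. The projection of $x_i$ onto this span is $O(\sqrt{\ell/n})$. For $i\ne j$,
$$n\,x_i^\top x_j=K\,\mathbb 1\{z_i=z_j\}+O(\sqrt{K\ell}).$$
Also $\nu+\delta\le C\ell/\sqrt K$, because $K\le n^{1/2-\epsilon}$. Lemma 3 gives (11). Thresholding at $(1-1/\beta)K/2$ leaves one clique on each community and no other edges. □

*Proof of Theorem 4.* Now $\theta\le\sigma$. Fix $q\in(0,1)$ and take $t_0=(1+2q)\sigma$, so that $\gamma\le(2+4q^2)\sigma$. At most $r_0$ eigenvalues of $\Theta$ have modulus above $\sigma$, where $r_0=2K-1$ in Case 1 and $r_0=1$ in Case 2. In both cases $r_0=o(r)$. By (14) with $\Theta'=\Theta+q\sigma I$, the matrix $A+q\sigma XX^\top$ has at most $r_0$ eigenvalues above $\gamma$.

By Lemma 2, the Stieltjes transform of the spectral distribution of $N/\sigma$ converges to that of the semicircle law along a fixed line. The spectral distribution therefore converges to that law in probability. The same holds for $A/\sigma$, since $A-N$ has rank at most $r=o(n)$. Hence, with probability tending to one, the $r$ largest eigenvalues of $A$ all exceed $(2-q^2)\sigma$.

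Let $\hat V_+$ contain the selected eigenvectors at the upper end of the spectrum. Then
$$\hat V_+^\top(A+q\sigma XX^\top)\hat V_+\succeq(2-q^2)\sigma I+q\sigma\,\hat V_+^\top XX^\top\hat V_+.$$
By interlacing, all but $r_0$ eigenvalues of $\hat V_+^\top XX^\top\hat V_+$ are at most $5q$. The others are at most $\|X\|^2\le4$. The same argument at the lower end gives
$$\operatorname{tr}(\hat\Pi XX^\top)\le5qr+8r_0.$$

Since $q$ is arbitrary, (12) implies $\operatorname{tr}(\hat\Pi\,\Pi_X)/r\to0$, where $\Pi_X$ projects onto the column space of $X$. In Case 1, $\Pi_X=\Pi$, which proves the first claim. In Case 2, this space contains the community indicators, so the average in the second claim lies between $0$ and $\operatorname{tr}(\hat\Pi\,\Pi_X)/K$. □

## 4 Summary

For well-conditioned popularity parameters, the affinity bound (1) extends to every $K$ with $n\rho\ge C_0K(K+\log n)$. In the random popularity model of Definition 2, OSC is exact at any fixed factor above the spectral threshold $n\rho=m^2K^2/v^2$. Its truncation is exact at any fixed factor above $n\rho=K/v$. Neither result requires a consistent embedding or a refinement step.

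The sharp constants are proved only under Definition 2. Theorem 4 shows that the embeddings lose their correlation with the signal at these thresholds. It does not prove that every way of clustering them, or every other algorithm, fails there.

## References

[1] E. Abbe, J. Fan, K. Wang, and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Annals of Statistics*, 48, 2020.

[2] J. Baik, G. Ben Arous, and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability*, 33, 2005.

[3] A. S. Bandeira, G. Cipolloni, D. Schröder, and R. van Handel. Matrix concentration inequalities and free probability II. arXiv:2406.11453, 2024.

[4] F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Advances in Mathematics*, 227, 2011.

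[5] S. Bhadra, M. Tang, and S. Sengupta. A unified framework for community detection and model selection in blockmodels. arXiv:2505.22459, 2025.

[6] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334, 2002.

[7] M. Dreveton, E. S. Liu, M. Grossglauser, and P. Thiran. Optimal graph clustering without edge density signals. *NeurIPS*, 2025. arXiv:2510.21669.

[8] J. Huang. Mesoscopic perturbations of large random matrices. *Random Matrices: Theory and Applications*, 7, 2018.

[9] A. Knowles and J. Yin. The isotropic semicircle law and deformation of Wigner matrices. *Communications on Pure and Applied Mathematics*, 66, 2013.

[10] J. Koo. *Community Detection Methods for Random Dot Product Graphs and Generalized Random Dot Product Graphs*. Dissertation proposal, Indiana University.

[11] J. Koo, M. Tang, and M. W. Trosset. Popularity adjusted block models are generalized random dot product graphs. *Journal of Computational and Graphical Statistics*, 32, 2023.

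[12] R. Latała, R. van Handel, and P. Youssef. The dimension-free structure of nonhomogeneous random matrices. *Inventiones Mathematicae*, 214, 2018.

[13] L. Lei. Unified $\ell_{2\to\infty}$ eigenspace perturbation theory for symmetric random matrices. arXiv:1909.04798, 2019.

[14] M. Noroozi, R. Rimal, and M. Pensky. Estimation and clustering in popularity adjusted block model. *Journal of the Royal Statistical Society, Series B*, 83, 2021.

[15] D. Paulin, L. Mackey, and J. A. Tropp. Efron–Stein inequalities for random matrices. *Annals of Probability*, 44, 2016.

[16] P. Rubin-Delanchy, J. Cape, M. Tang, and C. E. Priebe. A statistical interpretation of spectral embedding: the generalised random dot product graph. *Journal of the Royal Statistical Society, Series B*, 84, 2022.

[17] S. Sengupta and Y. Chen. A block model for node popularity in networks with community structure. *Journal of the Royal Statistical Society, Series B*, 80, 2018.

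[18] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] V. Vu. A simple SVD algorithm for finding hidden partitions. *Combinatorics, Probability and Computing*, 27, 2018.

[21] Q. Yuan, B. Liu, D. Li, and L. Xue. Strongly consistent community detection in popularity adjusted block models. arXiv:2506.07224, 2025.
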